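\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\op}{\mathrm{op}}
\newcommand{\dicl}{\delta^*_{\mathrm{ICL}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Recourse Cost Bound for In-Context Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

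\begin{document}
\maketitle

\begin{abstract}
When a decision is made by in-context learning (ICL), the cost of reversing it
depends on the examples in the prompt. For a trained linear self-attention
model, \citet{dong2026} bound this cost with high probability by a leading term
and two first-order corrections, using matrix concentration and two
perturbation expansions. In this work, we give a short elementary proof that
uses none of these tools. The Gaussian tail estimate behind the leading term
has a factor of two to spare, and one application of the Cauchy--Schwarz
inequality lets this factor absorb both corrections. The result is stronger
than the original: the corrections can be deleted, the remainder is explicit,
and the bound holds for all context lengths.
\end{abstract}

\section{Introduction}

Algorithmic recourse asks how far a person's features must move to reverse an
automated decision \citep{wachter2018,ustun2019}. For a fixed linear model, the
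answer is the distance to a hyperplane. Under in-context learning (ICL), the
hyperplane is inferred from a prompt, so it is random and also biased by
pre-training.

\citet{dong2026} quantify both effects for linear self-attention with task
weight $w\in\R^d$ and feature covariance $\Lambda$. Their main theorem
(Theorem~4.6) fixes $\delta\in(0,1)$, $w$ and $\Lambda$, and takes the
pre-training context length $N$ and the test prompt length $M$ sufficiently
large. It asserts that, with probability at least $1-\delta$, the optimal
recourse perturbation obeys
\begin{equation}\label{eq:target}
\|\dicl\|^2\le 2\ln(4/\delta)\Big[\cA+\frac{\cB}{N}
+\cC\sqrt{\frac{\ln(2d/\delta)}{M}}+\cO(N^{-2}+M^{-1})\Big],
\end{equation}
where
\[
\cA=\frac{w^\top\Lambda w}{\|w\|^2},\qquad
\cB=\frac{2\tr(\Lambda)}{\|w\|^4}
\Big[(w^\top\Lambda w)(w^\top\Lambda^{-1}w)-\|w\|^4\Big].
\]
The constant $\cC>0$ depends on $\|\Lambda\|_\op$, $\|\Lambda w\|$ and
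$\|\Gamma^{-1}\|_\op$, with $\Gamma$ as in Eq.~\eqref{eq:predictor} below.

Most of their proof is spent on computing the terms with $\cB$ and $\cC$. In
this work, we show that this computation can be skipped. The Gaussian tail
bound allows the prefactor $2\ln(2/\delta)$ in place of $2\ln(4/\delta)$, and
for all $a,b\ge0$ the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:absorb}
\ln(2/\delta)\,(a+b)^2\le\ln(4/\delta)\,\big[a^2+\log_2(2/\delta)\,b^2\big].
\end{equation}
It is therefore enough to bound the relevant standard deviation by
$\sqrt{\cA}+b$ with any crude error $b=\cO(N^{-1}+M^{-1/2})$, since $b$ enters
Eq.~\eqref{eq:absorb} only through its square. The triangle inequality provides
such a bound.

This paper makes three contributions:
\begin{itemize}
\item We prove Eq.~\eqref{eq:target} without solving the recourse problem,
without matrix concentration, and without any series expansion.
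\item The proof shows that the terms with $\cB$ and $\cC$ can be removed, and it
gives an explicit remainder for all $N,M\ge1$ (Theorem~\ref{thm:main}).
\item As a supplement, we examine the constants that Eq.~\eqref{eq:target}
leaves implicit. They can be chosen independently of $\delta$, but not of $d$
(Section~\ref{sec:discussion}).
\end{itemize}

\section{Related Work}

\textbf{Algorithmic Recourse.}
The penalized objective studied here comes from \citet{wachter2018}, and
\citet{ustun2019} bound the expected cost of recourse for linear classifiers.
\citet{pawelczyk2022} minimize the penalized objective in closed form for linear
scores. They also relate the minimizer to the orthogonal projection onto the
decision boundary used by \citet{moosavi2016}. We use that projection as a
comparison point. The closest work is \citet{dong2026}, which contains the only
earlier proof of Eq.~\eqref{eq:target} known to us. We keep one idea from it:
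given the demonstrations, the signed distance from the query to the boundary is
Gaussian, and its variance is a Rayleigh quotient.

\medskip\noindent
\textbf{ICL with Gaussian Covariates.}
\citet{zhang2024} identify the predictor learned by linear self-attention. They
split its excess squared prediction error into terms of order $N^{-2}$ and
$M^{-1}$, and our error estimate follows the same split. Our probabilistic tools
are classical. The conditioning in Lemma~\ref{lem:direction} is the first step
of the decomposition of \citet{bartlett1933}; see also \citet{wijsman1957}.
Bounding a ratio of chi-square variables through one exponential moment is the
method of \citet{dasgupta2003}. We prove what we need of both.

\section{Preliminaries}

Vector norms are Euclidean, and $Z$ denotes a standard normal variable with
density $\phi$.

\medskip\noindent
\textbf{Gaussian Estimates.}
We use the identity $\E e^{sZ^2}=(1-2s)^{-1/2}$ for $s<1/2$, and the standard
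two-sided tail bound
\begin{equation}\label{eq:tail}
\Pr(|Z|>s)=2\int_0^\infty\phi(s+z)\,dz\le e^{-s^2/2}\qquad(s\ge0).
\end{equation}
The latter holds because $\phi(s+z)\le e^{-s^2/2}\phi(z)$ for $s,z\ge0$.
\citet{dong2026} use the bound $2e^{-s^2/2}$ instead, which is the source of the
spare factor of two.

\medskip\noindent
\textbf{Absorbing a Cross Term.}
Throughout, $k:=\log_2(2/\delta)$. By Cauchy--Schwarz,
$(a+b)^2\le(1+1/k)(a^2+kb^2)$. Since $(1+1/k)\ln(2/\delta)=\ln(4/\delta)$, this
proves Eq.~\eqref{eq:absorb}.

\section{Theoretical Analysis}

We first recall the model, then state the bound, and finally discuss its
constants. The proofs are in Appendix~\ref{app:proofs}.

\subsection{Problem Setup}

\textbf{In-context Predictor.}
Fix $w\ne0$ and a positive definite matrix $\Lambda\in\R^{d\times d}$. The test
prompt is $(x_1,y_1,\dots,x_M,y_M,x)$, where $x_1,\dots,x_M$ and the query $x$
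are independent $\cN(0,\Lambda)$ vectors and $y_i=w^\top x_i$. As in
\citet{dong2026}, probabilities refer to the whole prompt, including the query,
and the predictor is
\begin{equation}\label{eq:predictor}
f(x')=v^\top x',\quad v:=\Gamma^{-1}Sw,\quad
S:=\frac1M\sum_{i=1}^Mx_ix_i^\top,\quad
\Gamma:=\Lambda+\frac{\Lambda+\tr(\Lambda)I_d}{N}.
\end{equation}
This is the output of one linear self-attention layer at the limit of gradient
flow on the population loss, under the initialization of
\citet[Theorem~4.1]{zhang2024}. That result only specifies the model, and our
proofs start from Eq.~\eqref{eq:predictor}. Almost surely $w^\top Sw>0$, so
$v\neq0$.

\medskip\noindent
\textbf{Objective Function.}
For $\lambda>0$, let $x^*$ be the minimizer over $x'\in\R^d$ of the strongly
convex function
\[
\cL(x,x')=f(x')^2+\lambda\|x-x'\|^2,
\]
and put $\dicl:=x^*-x$.

\medskip\noindent
\textbf{Notation.}
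For $p\neq0$ let $R(p):=p^\top\Lambda p/\|p\|^2$, so that $\cA=R(w)$. We
abbreviate
\[
\mu:=\|\Lambda\|_\op,\qquad \tau:=\tr(\Lambda),\qquad
\gamma:=\|\Gamma^{-1}\|_\op,\qquad t:=\frac{2d+4k}{M}.
\]
The definition of $\Gamma$ gives $\|\Gamma-\Lambda\|_\op\le2\tau/N$ and
$\gamma\le\|\Lambda^{-1}\|_\op$.

\subsection{Upper Bound of Optimal Recourse Cost}

The decision boundary depends on $S$ only through the direction of the single
vector $Sw$, so this direction is all we estimate.

\begin{lemma}[Direction of the Empirical Vector]\label{lem:direction}
With probability at least $1-\delta/2$, there is a scalar $c$ such that
$\|cSw-\Lambda w\|\le\mu\sqrt t\,\|w\|$.
\end{lemma}

\begin{remark}\label{rem:chebyshev}
With $t$ replaced by $6d/(\delta M)$, the lemma is just Chebyshev's inequality
with $c=1$. Indeed, $Sw$ is the average of $M$ independent copies of $y_1x_1$,
which has mean $\Lambda w$. Cauchy--Schwarz in each coordinate and $\E Z^4=3$
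give $\E\|y_1x_1\|^2\le3\tau\,w^\top\Lambda w\le3d\mu^2\|w\|^2$. The theorem
below holds with this $t$ too, by the same proof, and this already yields
Eq.~\eqref{eq:target}. We prove the sharper lemma to avoid the factor
$1/\delta$.
\end{remark}

\begin{theorem}[Upper Bound for All Context Lengths]\label{thm:main}
Let $\delta\in(0,1)$, $\lambda>0$ and $N,M\ge1$, and put
$\varepsilon:=\gamma\,(2\tau/N+\mu\sqrt t)$. With probability at least
$1-\delta$,
\begin{equation}\label{eq:main}
\|\dicl\|^2\le2\ln(2/\delta)\big(\sqrt{\cA}+\sqrt\mu\,\varepsilon\big)^2
\le2\ln(4/\delta)\big[\cA+k\mu\varepsilon^2\big].
\end{equation}
Moreover, $k\mu\varepsilon^2=\cO(N^{-2}+M^{-1})$ and $\cB\ge0$. Hence
Eq.~\eqref{eq:target} holds for every choice of $\cC\ge0$.
\end{theorem}

\begin{remark}
Two points deserve mention. (1) Once $N$ and $M$ are so large that
$\sqrt\mu\,\varepsilon\le(\sqrt{1+1/k}-1)\sqrt{\cA}$, the first inequality gives
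$\|\dicl\|^2\le2\ln(4/\delta)\,\cA$, with no remainder at all.
(2) Table~\ref{tab:compare} compares the two proofs. The matrix Bernstein
inequality quoted by \citet{dong2026} assumes bounded summands, so applying it
to $x_ix_i^\top-\Lambda$ calls for a further argument, such as truncation. This
issue does not arise here.
\end{remark}

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs, besides the Gaussian tail of the query.}
\label{tab:compare}
\begin{tabular}{lll}
\toprule
Task & \citet{dong2026} & This paper\\
\midrule
Optimal recourse & closed form, Sherman--Morrison, $\lambda\to0$
 & one comparison point\\
Sampling error & matrix Bernstein inequality & Markov's inequality\\
Effect of finite $M$ & expansion of a quotient in $S-\Lambda$
 & triangle inequality, Eq.~\eqref{eq:absorb}\\
Effect of finite $N$ & Neumann series, second expansion & covered by the same step\\
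\bottomrule
\end{tabular}
\end{table}

\subsection{Discussions}\label{sec:discussion}

The results of this subsection are not needed for Eq.~\eqref{eq:target}, in
which $\delta$, $w$ and $\Lambda$ are fixed. They describe what happens when
$\delta$ or $d$ varies. The remainder in Eq.~\eqref{eq:main} grows
polylogarithmically in $1/\delta$. If the first-order terms are kept, the same
argument makes all constants and thresholds independent of $\delta$.

\begin{corollary}[Uniformity in the Confidence Level]\label{cor:uniform}
Let $\delta\in(0,1)$, $N\ge4\tau\|\Lambda^{-1}\|_\op$ and $M\ge1$. With
probability at least $1-\delta$,
\[
\|\dicl\|^2\le2\ln(4/\delta)\Big[\cA+\frac{\cB}{N}
+18\gamma\mu^2\sqrt{\frac{\ln(2/\delta)}{M}}
+\frac{24\gamma^2\mu^3d^2}{M}+\cO(N^{-2})\Big],
\]
where the implied constant depends only on $w$ and $\Lambda$.
\end{corollary}

Our remainders depend polynomially on $d$, whereas Eq.~\eqref{eq:target}
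displays only $\ln d$. The next example shows that the implicit constants in
Eq.~\eqref{eq:target} must carry such a dependence as well.

\begin{proposition}[Dependence on the Dimension]\label{prop:dimension}
Let $\Lambda=\diag(\frac1{100},1,\dots,1)$ and $w=(1,0,\dots,0)^\top$, and fix
$\lambda>0$. If $d,M\to\infty$ with $M=o(d)$ and $N\ge d$, then $\|\dicl\|^2$
converges in distribution to $Z^2$.
\end{proposition}

In this example $\cA=1/100$, $\cB=0$, and the three norms that determine $\cC$
stay bounded. For $\delta=1/4$, the leading term $2\ln(4/\delta)\cA$ is below
$0.06$, yet $\Pr(Z^2>1)>\delta$. Taking $\ln d\ll M\ll d$ and $N$ arbitrarily
large, we see that the threshold on $M$ and the constant in $\cO(M^{-1})$ cannot
both be $o(d)$.

\section{Conclusion}

We gave an elementary proof of the recourse cost bound of \citet{dong2026}. A
rough estimate of one angle suffices, because the prefactor of the bound leaves
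room for all first-order errors. The resulting inequality is explicit and holds
for every pair of context lengths.

\appendix
\section{Omitted Proofs}\label{app:proofs}

Sections~\ref{app:lemma} and~\ref{app:main} prove Eq.~\eqref{eq:target}. The
other two sections prove the supplements of Section~\ref{sec:discussion}.

\subsection{Proof of Lemma~\ref{lem:direction}}\label{app:lemma}

\begin{proof}
If $t\ge1$, take $c=0$. Now let $t<1$. Choose an orthonormal basis
$e_1,\dots,e_d$ with $\Lambda^{1/2}w=\sigma e_1$, where
$\sigma=\|\Lambda^{1/2}w\|$. The vectors
$z_j:=(e_j^\top\Lambda^{-1/2}x_i)_{i\le M}$, $1\le j\le d$, are independent
$\cN(0,I_M)$, and $(y_i)_{i\le M}=\sigma z_1$. Hence
$Sw=\frac{\sigma}{M}\Lambda^{1/2}\sum_j(z_j^\top z_1)e_j$. With
$c:=M/\|z_1\|^2$, this reads
\begin{equation}\label{eq:rep}
cSw-\Lambda w=\frac{\sigma\Lambda^{1/2}g}{\|z_1\|},\qquad
g:=\sum_{j\ge2}\frac{z_j^\top z_1}{\|z_1\|}\,e_j .
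\end{equation}
Since $\sigma\|\Lambda^{1/2}\|_\op\le\mu\|w\|$, the claimed inequality holds
whenever $\|g\|^2\le t\|z_1\|^2$. Given $z_1$, the $d-1$ coefficients of $g$ are
independent standard normals, so $g$ is independent of $z_1$. By Markov's
inequality and $1+s\ge2^s$ on $[0,1]$,
\[
\Pr\big(\|g\|^2>t\|z_1\|^2\big)\le\E\,e^{(\|g\|^2-t\|z_1\|^2)/4}
=2^{(d-1)/2}(1+t/2)^{-M/2}\le2^{d/2-Mt/4}=\frac\delta2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
\textbf{Bound the cost by a Gaussian.}
Let $u:=v/\|v\|$. The point $x':=x-(u^\top x)u$ has $f(x')=0$, so
\[
\lambda\|\dicl\|^2\le\cL(x,x^*)\le\cL(x,x')=\lambda(u^\top x)^2 .
\]
Given $x_1,\dots,x_M$, we have $u^\top x\sim\cN(0,R(v))$. By
Eq.~\eqref{eq:tail}, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:query}
\|\dicl\|^2\le2\ln(2/\delta)\,R(v).
\end{equation}

\noindent\textbf{Bound the variance by an angle.}
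Let $p\ne0$ make an angle $\theta$ with $v$. The components of $u$ parallel and
orthogonal to $p$ have lengths $|\cos\theta|\le1$ and $\sin\theta$. Also,
$\|p\|\sin\theta$ is the distance from $p$ to the line $\R v$. So for every
scalar $c$, the triangle inequality gives
\begin{equation}\label{eq:angle}
\sqrt{R(v)}=\|\Lambda^{1/2}u\|\le\sqrt{R(p)}+\sqrt\mu\,\sin\theta
\le\sqrt{R(p)}+\sqrt\mu\,\frac{\|cv-p\|}{\|p\|}.
\end{equation}
Take $p=w$, and take $c$ from Lemma~\ref{lem:direction}. With probability at
least $1-\delta/2$,
\[
\|cv-w\|=\big\|\Gamma^{-1}\big[(cSw-\Lambda w)-(\Gamma-\Lambda)w\big]\big\|
\le\varepsilon\|w\|,
\]
and then $\sqrt{R(v)}\le\sqrt{\cA}+\sqrt\mu\,\varepsilon$.

\medskip\noindent\textbf{Absorb the cross term.}
A union bound gives the first inequality of Eq.~\eqref{eq:main}, and
Eq.~\eqref{eq:absorb} gives the second. Finally,
\[
k\mu\varepsilon^2\le k\mu\|\Lambda^{-1}\|_\op^2
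\Big(\frac{8\tau^2}{N^2}+\frac{4\mu^2(d+2k)}{M}\Big),
\]
and $\cB\ge0$ because
$\|w\|^2=\langle\Lambda^{1/2}w,\Lambda^{-1/2}w\rangle
\le\|\Lambda^{1/2}w\|\,\|\Lambda^{-1/2}w\|$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:uniform}}

\begin{proof}
Work on the same two events, but use Eq.~\eqref{eq:angle} with
$p:=\Gamma^{-1}\Lambda w$. The condition on $N$ gives
$\|p-w\|\le2\gamma\tau\|w\|/N\le\|w\|/2$. Hence
$\|cv-p\|\le\gamma\mu\sqrt t\,\|w\|\le2\gamma\mu\sqrt t\,\|p\|$. Since $c=0$ is
also allowed in Eq.~\eqref{eq:angle}, Eq.~\eqref{eq:query} yields
\[
\|\dicl\|^2\le2\ln(2/\delta)\big(\sqrt{R(p)}+\sqrt\mu\,s\big)^2,\qquad
s:=\min\{1,\,2\gamma\mu\sqrt t\}.
\]
If $k\ge d$, then $t\le6k/M\le9\ln(2/\delta)/M$. As $R(p)\le\mu$ and $s\le1$,
the square is at most
\[
R(p)+3\mu s\le R(p)+18\gamma\mu^2\sqrt{\ln(2/\delta)/M}.
\]
If $k<d$, then $t\le6d/M$, and we apply Eq.~\eqref{eq:absorb} together with
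$k\mu s^2\le24\gamma^2\mu^3d^2/M$.

It remains to evaluate $R(p)$, which does not involve $\delta$ or $M$. The
vector $p=(I_d+\eta(I_d+\tau\Lambda^{-1}))^{-1}w$ is a smooth, nonvanishing
function of $\eta=1/N$ on $[0,1]$. At $\eta=0$ it equals $w$ and has derivative
$-w-\tau\Lambda^{-1}w$. Since $\nabla R(w)=2(\Lambda w-\cA w)/\|w\|^2$ is
orthogonal to $w$,
\[
\frac{d}{d\eta}R(p)\Big|_{\eta=0}
=\frac{2\tau}{\|w\|^2}\big(\cA\,w^\top\Lambda^{-1}w-\|w\|^2\big)=\cB .
\]
Taylor's theorem gives $R(p)=\cA+\cB/N+\cO(N^{-2})$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:dimension}}

\begin{proof}
The identity in Eq.~\eqref{eq:rep} holds for every $M$. Apply it with the
coordinate basis and $\sigma=1/10$. By the law of large numbers,
$\|z_1\|^2/M\to1$ and $\|g\|^2/d\to1$; these and the next limits are in
probability. The first coordinate of $Sw$ is $\|z_1\|^2/(100M)\to1/100$. The
other coordinates have squared norm $\|z_1\|^2\|g\|^2/(100M^2)\to\infty$,
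because $d/M\to\infty$.

For $N\ge d$, the matrix $\Gamma$ is diagonal with entries in $[1/100,3]$. Thus
$\|v\|\to\infty$ and $v_1/\|v\|\to0$, so $R(v)\to1$. Setting the gradient of
$\cL(x,\cdot)$ to zero gives $\dicl=-(v^\top x)\,v/(\lambda+\|v\|^2)$. Therefore
\[
\|\dicl\|^2=\big(1+\lambda/\|v\|^2\big)^{-2}R(v)\,Z^2,\qquad
Z:=\frac{v^\top x}{\|\Lambda^{1/2}v\|}\sim\cN(0,1),
\]
and the claim follows from Slutsky's theorem.
\end{proof}

\end{document}
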